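# The Exact Delay–Redundancy Exponent of $k$-bit Delay Decodable Codes for Rational Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_k(\mu)$ be the redundancy of an optimal binary $k$-bit delay decodable code with finitely many code tables for an i.i.d. source $\mu$ on a finite alphabet. This paper determines the exponential rate of decay of $R_k(\mu)$ for every fixed source whose probabilities are rational and not all powers of $1/2$. We prove that $R_k(\mu)=2^{-(2-\ell+o(1))k}$, where $\ell\in(0,2/3]$ is the root of an explicit single-letter equation. The equation contains one convex optimization problem for each prime that occurs in the probabilities.

## 1. Introduction

A source code that switches among several code tables, and whose decoder may look ahead, can be shorter on average than the Huffman code. Examples are the AIFV codes [2] and the AIFV-$m$ codes [3].

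Hashimoto and Iwata [4] defined the general class of $k$-bit delay decodable code-tuples. Its optimum is attained by Huffman codes for $k=1$ [4] and by AIFV codes for $k=2$ [5]. For every $k$, an optimal code-tuple exists and needs at most $2^{2^k}$ tables [1]; see also [6]. Sugiura et al. [7, 8] describe such codes by code forests and construct them by integer programming. These results leave open how close to the entropy a given source can be coded with $k$ bits of delay.

The closest work on this question is by Shayevitz, Meron, Feder, and Zamir [9], who measure delay in source symbols. They prove that the redundancy decays exponentially and give a non-matching converse for almost all sources. For delay in code bits, they report exponential upper bounds from finite-precision arithmetic coding and note that those works contain no lower bound. Redundancy has also been studied as a function of arithmetic precision [10], phrase length [11], and the number of states [12]. Diophantine approximation is used in [10, 11].

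This paper proves two theorems, a converse and a matching construction, for every rational non-dyadic source. Together they give

$$\lim_{k\to\infty}-\frac1k\log R_k(\mu)=2-\ell,\qquad\text{where}\quad \Gamma(\ell)+\frac{\ell}{2}=2. \tag{1}$$

The function $\Gamma$ is given in Definition 3. The exponent depends on the prime factorizations of the probabilities. It is $4/3$ for $(1/3,1/3,1/3)$, about $1.86$ for $(1/3,2/3)$, and about $1.96$ for $(1/4,3/4)$.

Informally, (1) balances two losses. Each code prefix must be matched by a set of source words with almost the right total probability. If these words may be $2^{xk}$ times less probable than the prefix, rounding them to the resolution allowed by the delay costs $2^{-(2-x)k}$. Their probabilities have a limited common denominator, so a mismatch remains, and it costs $2^{-2(\Gamma(x)-1)k}$.

Section 2 gives the definitions, Section 3 proves the two theorems, and Section 4 concludes. The lemmas are proved in Appendix A, and Appendix B lists the main notation.

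## 2. Preliminaries

Logarithms have base 2, and $\|x\|$ is the distance from a real number $x$ to the nearest integer. Let $\mathcal C=\{0,1\}$. We write $\lambda$ for the empty word and $\preceq$ for the prefix order.

The source alphabet $\mathcal S$ has $\sigma\ge2$ symbols, two of which are named $\mathrm a$ and $\mathrm b$. The source is i.i.d. with positive probabilities $\mu(s)$ and entropy $H$, and $\mu(\mathbf x)$ is the probability of a word $\mathbf x$. A *cut* is a finite set of words that contains exactly one prefix of every infinite source sequence.

**Throughout, $\mu$ is fixed, rational, and non-dyadic.** Non-dyadic means that some $\mu(s)$ is not a power of $1/2$. For a dyadic source the Huffman code already has redundancy zero.

### 2.1 $k$-bit Delay Decodable Code-tuples

We follow [1].

**Definition 1.** A *code-tuple* $F$ consists of finitely many tables $f_i:\mathcal S\to\mathcal C^*$ and mappings $\tau_i$ from $\mathcal S$ to the table indices. In table $i$, the symbol $s$ is encoded as $f_i(s)$, and the next table is $\tau_i(s)$. Starting from $i$, a word $\mathbf x$ produces the output $f_i^*(\mathbf x)$ and leads to table $\tau_i^*(\mathbf x)$.

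Let $\mathcal P_i$ be the set of $\mathbf c\in\mathcal C^k$ with $f_i^*(\mathbf x)\succeq\mathbf c$ for some $\mathbf x$. Let $\bar{\mathcal P}_i(\mathbf b)$ be the set of $\mathbf c\in\mathcal C^k$ such that some nonempty $\mathbf x$ satisfies $f_i^*(\mathbf x)\succeq\mathbf{bc}$ and $f_i(x_1)\succ\mathbf b$.

**Definition 2.** $F$ is *$k$-bit delay decodable* if the following hold for every $i$.

- (i) $\mathcal P_{\tau_i(s)}\cap\bar{\mathcal P}_i(f_i(s))=\emptyset$ for all $s$.
- (ii) $\mathcal P_{\tau_i(s)}\cap\mathcal P_{\tau_i(s')}=\emptyset$ whenever $s\ne s'$ and $f_i(s)=f_i(s')$.

A violation of either condition gives two words with different first symbols whose outputs share their first $k$ bits. Hence $F$ is $k$-bit delay decodable if, from every table, the first $k$ output bits determine the first source symbol.

### 2.2 Redundancy of Code-tuples

A code-tuple is *extendable* if every table can eventually produce output. It is *regular* if the Markov chain of tables has a unique stationary distribution $\pi$. Its average codeword length is then $L(F)=\sum_{i,s}\pi_i\mu(s)|f_i(s)|$. We put

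$$R_k(\mu)=\min_F L(F)-H,$$

where $F$ ranges over regular, extendable, $k$-bit delay decodable code-tuples. The minimum exists by [1].

For such an $F$, we use a representation by unions of intervals, as in [7, 9]. Let $[\mathbf c]\subseteq[0,1)$ be the half-open dyadic interval of $\mathbf c$, and let $N_i=|\mathcal P_i|\in[1,2^k]$. Define

$$A_i(\mathbf x)=\bigcup_{\mathbf c\in\mathcal P_{\tau_i^*(\mathbf x)}}[f_i^*(\mathbf x)\mathbf c],\qquad q_i(\mathbf x)=\frac{|A_i(\mathbf x)|}{|A_i(\lambda)|}=2^{-|f_i^*(\mathbf x)|}\frac{N_{\tau_i^*(\mathbf x)}}{N_i},$$

and $D_i(n)=\sum_{\mathbf x\in\mathcal S^n}\mu(\mathbf x)\log(\mu(\mathbf x)/q_i(\mathbf x))$.

**Lemma 1.** The following statements hold.

- (i) The sets $A_i(\mathbf xs)$, $s\in\mathcal S$, are disjoint subsets of $A_i(\mathbf x)$.
- (ii) $D_i(n)\ge0$ and $\sum_i\pi_iD_i(n)=n(L(F)-H)$. Also, $D_i(m+n)=D_i(m)+\sum_{\mathbf z\in\mathcal S^m}\mu(\mathbf z)D_{\tau_i^*(\mathbf z)}(n)$.
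- (iii) Every cut $\mathcal X\subseteq\mathcal S^{\le n}$ satisfies
$$\sum_{\mathbf x\in\mathcal X}\Big(\sqrt{\mu(\mathbf x)}-\sqrt{q_i(\mathbf x)}\Big)^2+1-\sum_{\mathbf x\in\mathcal X}q_i(\mathbf x)\le D_i(n).$$

### 2.3 Types and Primes

Let $\Pi$ consist of 2 and the primes dividing a numerator or denominator of some $\mu(s)$. Let $|\cdot|_p$ be the $p$-adic absolute value, with $|p|_p=1/p$. For $\mathbf t\in\mathbb R_{\ge0}^{\mathcal S}$ with coordinate sum $|\mathbf t|$, put

$$\mathcal H(\mathbf t)=\sum_s t_s\log\frac{|\mathbf t|}{t_s},\qquad w(\mathbf t)=-\sum_s t_s\log\mu(s),\qquad g_p(\mathbf t)=\sum_s t_s\log|\mu(s)|_p .$$

Then $\sum_{p\in\Pi}g_p=w$. The function $\mathcal H$ is nonnegative, homogeneous, and concave, and is therefore superadditive.

The *type* of a word is its vector of symbol counts. The number of words of type $\mathbf t$ lies between $(|\mathbf t|+1)^{-\sigma}2^{\mathcal H(\mathbf t)}$ and $2^{\mathcal H(\mathbf t)}$.

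**Definition 3.** For $x\ge0$, let

$$\mathcal K(x)=\{\mathbf t:\mathcal H(\mathbf t)\ge1,\ w(\mathbf t)\le1+x\},\qquad \Gamma(x)=\sum_{p\in\Pi}\ \max_{\mathbf t\in\mathcal K(x)}g_p(\mathbf t).$$

Also let

$$\kappa=\sum_{p\in\Pi}\max_s\frac{\log|\mu(s)|_p}{-\log\mu(s)}\ \ge1,\qquad \alpha=\kappa+\frac12 .$$

**Lemma 2.** The equation $\Gamma(\ell)+\ell/2=2$ has a unique root $\ell$. It is positive and satisfies $(2-\kappa)/\alpha\le\ell\le1/\alpha\le2/3$.

From now on, $\ell$ denotes this root. We put $\mathbf t_0=\mu/H$, so that $\mathcal H(\mathbf t_0)=w(\mathbf t_0)=1$. Let $\mathcal G$ be the set of numbers $\prod_{p\in\Pi}p^{e_p}$ with integers $|e_p|\le k^2$. It has $k^{O(1)}$ elements.

## 3. Main Results

Theorems 1 and 2 below give the following.

**Corollary 1.** For every rational non-dyadic source, the limit $E(\mu)=\lim_k-\frac1k\log R_k(\mu)$ exists and equals $2-\ell$. In particular, $4/3\le E(\mu)<2$. The value $4/3$ occurs exactly when all probabilities are powers of $1/m$ for one integer $m$.

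To see the last claim, note that $\ell=2/3$ is equivalent to $\kappa=1$ by Lemma 2. For each $s$, the ratios in the definition of $\kappa$ sum to 1 over $p$, and each maximum is nonnegative because $\sum_s\mu(s)=1$. So $\kappa=1$ means that the ratios are nonnegative and independent of $s$, which is the stated condition.

**Example 1.** For $\mu=(1/3,2/3)$, we have

$$\Gamma(x)=(\log 3)\max_{\mathcal K(x)}(t_1+t_2)-\min_{\mathcal K(x)}t_2 .$$

Solving (1) numerically gives $E(\mu)\approx1.86$. For $\mu=(1/4,3/4)$, we have $\Gamma(x)=2\max(t_1+t_2)-(\log3)\min t_2$, and $E(\mu)\approx1.96$.

### 3.1 Theorem 1

**Theorem 1.** For every rational non-dyadic source, $R_k(\mu)\ge2^{-(2-\ell+o(1))k}$.

Both losses described in Section 1 can vanish in a particular table by an arithmetic coincidence. The next lemma lets us reach a table without such coincidences. Fix $s_0$ such that $\mu(s_0)$ is not a power of $1/2$.

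**Lemma 3.** Fix $\epsilon>0$ and an integer $A\ge1$, and let $k$ be sufficiently large. For every set $\Xi$ of at most $k^A$ positive reals, there is an integer $0\le h\le2^{\epsilon k}$ with the following property. Every number $y=\xi2^i\mu(s_0)^{\pm h}$ with $\xi\in\Xi$, $i\in\mathbb Z$, and $1/2\le y\le2^{Ak}$ satisfies $\|y\|\ge2^{-\epsilon k}$.

*Proof of Theorem 1.* Fix $0<\epsilon<\ell$. Suppose that $k$ is large and that some $F$ as in Section 2.2 satisfies

$$r:=L(F)-H\le2^{-(2-\ell+(2\sigma+7)\epsilon)k}.$$

Put $d=2^{-(2-\ell+4\epsilon)k}$. Choose $n=O(k)$ so that all words of length $n$ have probability at most $2^{-3k}$.

**(Choice of a table).** Let $J=\lceil2^{\epsilon k}\rceil$. By Lemma 1 (ii), some table $i$ has $D_i(2J^2+n)=O(J^2r)$. Put $\mu_0=\prod_s\mu(s)^{\lfloor J^2\mu(s)\rfloor}$. Apply Lemma 3 to

$$\Xi=\{\gamma(N_i\mu_0)^{\pm1}:\gamma\in\mathcal G\}$$

to obtain $h$.

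Consider the type with counts $\lfloor J^2\mu(s)\rfloor$ and $h$ additional copies of $s_0$. Its frequencies are within $O(1/J)$ of $\mu$. Hence $w-\mathcal H=O(1)$ for this type, and its words have total probability $\Omega(J^{-2\sigma})$. By Lemma 1 (ii) and (iii), one such word $\mathbf z$ satisfies

$$\Big(1-\sqrt{q_i(\mathbf z)/\mu(\mathbf z)}\Big)^2+D_{j}(n)=O(J^{2\sigma+2}r)\le d,\qquad j:=\tau_i^*(\mathbf z).$$

Put $N=N_j$ and $\zeta=2^{|f_i^*(\mathbf z)|}N_i\mu(\mathbf z)$. Then $N/\zeta=q_i(\mathbf z)/\mu(\mathbf z)=1+O(\sqrt d)$. The choice of $h$ gives

$$\|\gamma\zeta^{\pm1}\|\ge2^{-\epsilon k}\quad\text{whenever }\gamma\in\mathcal G\text{ and }\tfrac12\le\gamma\zeta^{\pm1}\le2^{3k}. \tag{2}$$

Write $\phi(\mathbf x)=Nq_j(\mathbf x)=2^k|A_j(\mathbf x)|$ and $\psi(\mathbf x)=\zeta\mu(\mathbf x)$. By Lemma 1 (iii), every cut $\mathcal X\subseteq\mathcal S^{\le n}$ satisfies

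$$\sum_{\mathcal X}(\sqrt\phi-\sqrt\psi)^2+N-\sum_{\mathcal X}\phi=O(Nd). \tag{3}$$

If $|f_j^*(\mathbf x)|<k$, then $2^k\phi(\mathbf x)$ is a positive integer.

**(Choice of a code prefix).** Let $\mathcal X$ be the cut obtained by stopping as soon as $|f_j^*(\mathbf x)|\ge k$ or $\psi(\mathbf x)<2^{-k-1}$. Its words have length at most $n$. For each of the $N$ strings $\mathbf c\in\mathcal P_j$, let

$$\mathcal T_{\mathbf c}=\{\mathbf x\in\mathcal X:f_j^*(\mathbf x)\succeq\mathbf c\}.$$

These sets are disjoint. Put $u=2^{-(\ell-\epsilon)k}$. We discard four groups of strings.

1. Discard $\mathbf c$ if $[\mathbf c]$ meets $A_j(\mathbf x)$ for some $\mathbf x\in\mathcal X$ with $|f_j^*(\mathbf x)|<k$. Such a word has $\phi\ge2^{-k}>2\psi$, so $(\sqrt\phi-\sqrt\psi)^2\ge\phi/12$. Its set meets at most $2^k\phi$ intervals $[\mathbf c]$. By (3), we discard $O(2^kNd)=o(N)$ strings.

2. Discard $\mathbf c$ if $\mathcal T_{\mathbf c}$ contains a word $\mathbf xs$ with $\psi(\mathbf x)\le u$. Here $2^k\phi(\mathbf x)$ is an integer and $2^k\psi(\mathbf x)\ge1/2$. By (2), $|\phi(\mathbf x)-\psi(\mathbf x)|\ge2^{-(1+\epsilon)k}$, and so $(\sqrt\phi-\sqrt\psi)^2\ge4^{-(1+\epsilon)k}/(8u)$. Applying (3) to the cuts $\mathcal S^0,\dots,\mathcal S^n$ shows that we discard $O(nNd\,4^{(1+\epsilon)k}u)=o(N)$ strings.

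3. Discard $\mathbf c$ if $\mathcal T_{\mathbf c}$ contains a word whose type is shared by fewer than $N/(4(n+1)^\sigma)$ words. This discards at most $N/4$ strings.

4. For a remaining $\mathbf c$, the number $1-\phi(\mathcal T_{\mathbf c})$ is the fraction of $[\mathbf c]$ covered by no $A_j(\mathbf x)$ with $\mathbf x\in\mathcal X$. The triangle inequality gives
$$\Big(1-\sqrt{\psi(\mathcal T_{\mathbf c})}\Big)^2\le2(1-\phi(\mathcal T_{\mathbf c}))+2\sum_{\mathcal T_{\mathbf c}}(\sqrt\phi-\sqrt\psi)^2 .$$
By (3), the right sides sum to $O(Nd)$. After discarding at most $N/4$ more strings, each right side is $O(d)$.

Some string survives. Its set $\mathcal T=\mathcal T_{\mathbf c}$ satisfies

$$\zeta\mu(\mathcal T)=1+O(\sqrt d). \tag{4}$$

The type $\mathbf t$ of every word in $\mathcal T$ satisfies

$$\mathcal H(\mathbf t)\ge\log\zeta-O(\log k),\qquad w(\mathbf t)\le\log\zeta+(\ell-\epsilon)k+O(1).$$

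**(The common denominator).** Let $m=k-\log\zeta+C\log k\ge0$, with a large constant $C$. By superadditivity, $(\mathbf t+m\mathbf t_0)/k\in\mathcal K(\ell)$ for each of these types. Therefore

$$g_p(\mathbf t)\le k\max_{\mathcal K(\ell)}g_p-m\,g_p(\mathbf t_0).$$

Put $\gamma=\prod_{p\in\Pi}\max_{\mathbf x\in\mathcal T}|\mu(\mathbf x)|_p\in\mathcal G$. Summing over $p$ gives $\log\gamma\le k\Gamma(\ell)-m$, and so $\gamma/\zeta\le2^{(1-\ell/2)k}$.

The number $\gamma\mu(\mathcal T)$ is a positive integer. By (4), we have $\gamma/\zeta\ge1/2$ and

$$\|\gamma/\zeta\|=O\big(\sqrt d\;2^{(1-\ell/2)k}\big)=O(2^{-2\epsilon k}).$$

This contradicts (2). Since $\epsilon$ is arbitrary, the theorem follows. ∎

### 3.2 Theorem 2

**Theorem 2.** For every rational non-dyadic source, $R_k(\mu)\le2^{-(2-\ell-o(1))k}$.

The construction keeps the undecoded source words in a tree. The delay constraint requires each node to own a whole number of continuations of the code stream. We meet these constraints by exchanging small words between code letters. The possible exchanges form lattices, which are fine enough because the tree contains words of the types attaining the maxima in $\Gamma(\ell)$. For exceptional values of a scale parameter the lattices degenerate. We then use smaller words, and a random perturbation makes these occasions rare.

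Fix an integer $K\ge100$ and put

$$b=\Big\lfloor\frac{k}{K+1}\Big\rfloor,\quad B=2^b,\quad \eta=2^{-\sqrt b},\quad \delta=B^{-(1-\ell/2)K},\quad \epsilon_0=B^{-0.55K}.$$

A *letter* is a block of $b$ bits. Asymptotic notation refers to $k\to\infty$, with constants depending only on $\mu$ and $K$. The symbol $\mathrm{poly}$ denotes a factor $b^{O(1)}$. Thus $\mathrm{poly}\ll1/\eta=B^{o(1)}$.

**Definition 4.** A *layout* $T$ is a finite rooted tree whose leaves all have depth $K$. Each node $v$ has a word $\mathbf x_v$ and a *size* $u(v)>0$, subject to the following conditions.

- The root has word $\lambda$ and size 1.
- A node's word is a prefix of its children's words, and no sibling's word is a prefix of another's.
- The size of a non-leaf node is the sum of its children's sizes.
- A size at depth $j$ is a multiple of $B^{-j}$.

With $y$ ranging over the leaves, put $\rho=1/\sum_y\mu(\mathbf x_y)$ and $\rho_y=u(y)/\mu(\mathbf x_y)$.

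**Definition 5.** A *step* from $T$ distributes the $B$ letters among the children of the root, giving $Bu(v)$ letters to the child $v$. For each leaf $y$, it specifies a cut $\mathcal X_y$ and a positive probability distribution $q(\cdot|y)$ on $\mathcal X_y$. It assigns to each $\mathbf x\in\mathcal X_y$ a letter belonging to the ancestor of $y$ at depth 1.

The *successor* for a letter is formed as follows.

1. For each $\mathbf x\in\mathcal X_y$ with that letter, attach to $y$ a new leaf with word $\mathbf x_y\mathbf x$ and size $Bu(y)q(\mathbf x|y)$.
2. Keep only these leaves and their ancestors other than the old root.
3. Recompute the other sizes as sums, and delete the new root's word from the front of all words.

Every successor is required to be a layout.

An encoder at $(T,y)$ reads a word $\mathbf x\in\mathcal X_y$, outputs its letter, and moves to the corresponding new leaf. We extend $q(\cdot|y)$ to prefixes by summation.

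The occurrences of a non-root node $v$ in the successors are its *copies*. Their depth is the *level* of $v$, their number is $n(v)$, and their average size is $m(v)=Bu(v)/n(v)$. We call $v$ *divided* if $n(v)\ge2$.

A node of height $t$ carries its *history* $(n_1,\dots,n_t)$, which lists its numbers of copies in the steps since its creation. We put $N(v)=n_1\cdots n_t$ and $Q(v)=B^t/N(v)\ge1$.

The following three lemmas prepare the proof.

**Lemma 4.** For $2\le n\le B$, there are numbers $\nu_p(n)$, $p\in\Pi\cup\{0\}$, and a cut partitioned into $n$ parts such that the following hold.

- (i) Each part has probability within $\eta/n$ of $1/n$. It has at most $\mathrm{poly}/\eta$ words, each of probability at least $B^{-2}$.
- (ii) Each part contains a separate *marked word* of probability $\nu_p(n)$ for each $p$, and $b^2$ further *spare words* of probability $\nu_0(n)$.
- (iii) $n^{-\ell}/\mathrm{poly}\le n\nu_p(n)\le1$ for all $p$, and $n\nu_0(n)\ge1/\mathrm{poly}$.
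- (iv) The $\nu_p(n)$ generate the additive group $(\nu_0(n)/I(n))\mathbb Z$, where $I(n)$ is an integer with $n^{1-\ell/2}/\mathrm{poly}\le I(n)\le B$.

We set $\nu_p(1)=I(1)=1$. For real $s\ge0$, let $\Lambda_s$ be the additive group generated by the probabilities $\mu(\mathbf x)\ge2^{-s}$.

**Lemma 5.** We have $\Lambda_s=M_s^{-1}\mathbb Z$, where $M_s=\Omega(2^{\kappa s})$ is a product of $O(s+1)$ primes from $\Pi$. Every element of $\Lambda_s\cap[-1,1]$ is a sum of $O(s+1)$ terms $\pm\mu(\mathbf x)$ with $\mu(\mathbf x)\ge2^{-s}$.

**Definition 6.** For $\rho>0$, let $\tilde\rho$ be the element of $2^{\mathbb Z}\rho$ in $[1,2)$. Consider triples $(\gamma,U,V)$, where $\gamma\in\mathcal G$ and $U\ge1$, $V\ge2$ are powers of two with $UV\le1/\delta$. A triple *resonates at $\rho$* if there are positive integers $h\le U$ and $i$ with

$$\Big|\frac{i}{h\gamma\tilde\rho}-1\Big|\le\frac1{hV}.$$

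Let $\omega(\rho)$ be the largest number in $\{1,2,4,\dots\}$ that is at most $V/(U\gamma)$ for some resonating triple. Put $\omega(\rho)=1$ if there is no such number.

**Lemma 6.** For $W\ge1$, the set $\{\log\rho \bmod 1:\omega(\rho)\ge W\}$ is covered by at most $\mathrm{poly}/(W\delta)$ arcs of length $\delta$.

*Proof of Theorem 2.* We show that $R_k(\mu)=O(\delta^2B^{22})$. This gives the exponent $((2-\ell)K-22)/(K+1)$, which tends to $2-\ell$ as $K\to\infty$.

Call a layout *admissible* if it has the following properties.

- (P1) Every node $v$ has at most $\eta^{-2}$ children, and each child $v'$ has $\mu(\mathbf x_{v'})\ge B^{-2K}\mu(\mathbf x_v)$.
- (P2) A non-leaf node $v$ with history $(n_1,\dots,n_t)$ has a *marked child* $v_p$ for each $p\in\Pi\cup\{0\}$. This child has history $(n_2,\dots,n_t)$ and satisfies $\mu(\mathbf x_{v_p})=\nu_p(n_1)\mu(\mathbf x_v)$. The marked children are distinct if $n_1\ge2$. If $n_1=1$, then $v$ has only one child.
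- (P3) Every node satisfies $\rho/2\le u(v)N(v)/\mu(\mathbf x_v)\le2\rho$.

By (P1), all words have length $O(b)$, so there are finitely many admissible layouts. The path with empty words, sizes 1, and histories consisting of ones is admissible. We start there.

**(Construction of a step).** Let $T$ be admissible, and write $\omega=\omega(\rho)$.

*Stage 1: letters.* A child $v$ of the root has $n(v)=Bu(v)$ letters, so $m(v)=1$. Going down the tree, give each child $v'$ of $v$ a subset of the letters of $v$ of cardinality

$$n(v')=\min\Big\{n(v),\Big\lceil\frac{n(v)u(v')}{\eta B^{-\ell}u(v)}\Big\rceil\Big\}.$$

The largest child receives all the letters of $v$ by (P1). So do the marked children, by (P3) and Lemma 4 (iii). Moreover,

$$n(v')<n(v)\ \Longrightarrow\ m(v')\le\eta B^{-\ell}m(v). \tag{5}$$

If $v'$ is divided, then $m(v')\ge\eta B^{-\ell}m(v)/2$. Hence every divided node of level $j$ satisfies

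$$B^{-\ell j-o(1)}\le m(v)\le1. \tag{6}$$

*Stage 2: initial cuts.* An undivided leaf receives the cut $\{\lambda\}$, and its copy has size $Bu(y)$. A divided leaf $y$ receives the cut of Lemma 4 for $n(y)$, with one part for each of its letters. Distribute the total size $Bu(y)$ among its copies in proportion to the probabilities of the parts. Round up or down to multiples of $B^{1-K}$, preserving the total.

Copies of other nodes get their sizes by summation. By (5), (6), and (P1), every copy of every $v$ now has size $(1+O(\eta))m(v)$.

We correct these sizes by moves. A *marked descendant* of $v$ is $v$ itself or a node reached from it through marked children. For a divided leaf $y$, put

$$c(y)=B\rho\,\mu(\mathbf x_y)\,\nu_0(n(y)),\qquad\text{so that}\quad m(y)/\mathrm{poly}\le c(y)\le2m(y).$$

A *move* at a divided node $v$ consists of a number $s\in[0,Kb]$ and a pair $(r_y,\beta_y)$ for each leaf $y$ that is a marked descendant of $v$. It must satisfy two conditions.

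- $\beta_y\in c(y)\Lambda_s$ and $|\beta_y|\le c(y)$.
- For every marked descendant of $v$, of level $j'$ say, the sum of the $r_y$ at or below it is a multiple of $B^{-j'}$.

The *value* of the move is $\sum_y r_y$, and its *width* is $\max_y|\beta_y|/c(y)$. It has *precision* $\epsilon$ if every nonzero pair satisfies

$$|r_y-\beta_y|\le2\epsilon\sqrt{c(y)},\qquad c(y)2^{-s}\ge B^{-2K}\epsilon^{-2}. \tag{7}$$

To apply a move from one letter of $v$ to another, transfer size $r_y$ between the corresponding copies of each $y$. Also write $\beta_y/c(y)=\sum_i\pm\mu(\mathbf x_i)$ by Lemma 5. For a positive term, take an unused spare word $\mathbf z$ of the first letter, refine the cut minimally so that it contains $\mathbf z\mathbf x_i$, and give that word to the second letter. For a negative term, exchange the roles of the letters. The net probability transferred within $\mathcal X_y$ is $\beta_y/(B\rho\mu(\mathbf x_y))$.

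**Lemma 7.** For every divided node $v$ of level $j\ge10$, there is $\epsilon(v)\le\epsilon_0$ with $\epsilon(v)^2\le\delta^2B^9\max\{Q(v),\omega^{2/3}\}$ such that the following hold.

- (i) Every class in $B^{-j}\mathbb Z/B^{1-j}\mathbb Z$ contains the value of a move at $v$ with precision $\epsilon(v)$ and width at most $\eta$.
- (ii) If $j=10$, every multiple $r$ of $B^{-10}$ with $r=O(\eta m(v))$ is the value of a move at $v$ with precision $\epsilon(v)$ and width at most $\eta^{1/2}$.

*Stage 3: levels $j=K-2,K-3,\dots,10$.* Let $v$ be divided and of level $j$. The sizes of its copies are already multiples of $B^{-j-1}$. Apply Lemma 7 (i) at $v_0$, from the first letter to the second, to make the first copy's size a multiple of $B^{-j}$. Continue with the second and third letters, and so on. The last copy is then correct because the total $Bu(v)$ is a multiple of $B^{-j}$.

Moves preserve the conditions at deeper levels, and undivided nodes need no correction. By (6) and (7), all copies still have size $(1+O(\eta))m(v)$.

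*Stage 4: levels at most 10.* We first choose target sizes, beginning with target 1 at level 0. Suppose the copies of a node $v$ of level $j<10$ have targets. For each child $v'$ other than one largest child, split $Bu(v')$ among its copies as evenly as possible in multiples of $B^{-j-1}$. The largest child takes what remains of each target of $v$.

There are $B^{o(1)}$ children. By (5), (6), and induction on $j$, each target of a node $v$ is $(1+O(B^{-c}))m(v)$ for a constant $c>0$. The targets of $v$ sum to $Bu(v)$.

For a divided node $v$ of level 10, the differences between sizes and targets are therefore $O(\eta m(v))$ and sum to zero. Order its copies so that the partial sums are also $O(\eta m(v))$. By Lemma 7 (ii), move each partial sum from its copy to the next one. All targets are now met.

Each copy of a leaf takes part in at most $2K$ moves. It uses $O(b)$ spare words, so the supply suffices.

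*Stage 5: new leaves.* If some node is divided, choose a divided child of the root and follow the children marked 0 to a leaf $y^*$. In each copy of $y^*$, replace one unused spare word, called a *coin word*, by its $\sigma$ one-symbol extensions.

In every copy of every leaf, distribute the size among the words in proportion to their probabilities. Round to multiples of $B^{-K}$, preserving the sum. This defines $q(\cdot|y)$.

*Stage 6: coins.* Put

$$\Delta=B^7\min\{\epsilon_0,\ \delta\omega^{1/3}\},$$

or $\Delta=0$ if no node is divided. A coin word $\mathbf z$ has size $u_{\mathbf z}=Bu(y^*)q(\mathbf z|y^*)\ge1/\mathrm{poly}$. Call it *active* if

$$\Big|\log\frac{u_{\mathbf z}}{B\rho\,\mu(\mathbf x_{y^*}\mathbf z)}\Big|\le\Delta. \tag{8}$$

For each active coin word, transfer size $B^{-K}\lceil2\Delta u_{\mathbf z}B^K\rceil\le3\Delta u_{\mathbf z}$ between $\mathbf z\mathrm a$ and $\mathbf z\mathrm b$. An independent fair coin determines the direction. All other choices in the step are fixed functions of $T$.

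**(Error of a step).** Let $\epsilon$ be the largest precision used. Suppose a copy of a divided leaf $y$ finally contains words of total probability $P$. Its size differs from $Bu(y)P$ by

$$O\Big(B^{1-K}+\epsilon\sqrt{m(y)}+\eta^{1/2}m(y)\,|\rho_y/\rho-1|\Big). \tag{9}$$

By Lemma 4 and (7), every $\mathbf x\in\mathcal X_y$ satisfies

$$Bu(y)\mu(\mathbf x)=\Omega\big(\min\{B^{-2}m(y),\ B^{-2K}\epsilon^{-2}\}\big). \tag{10}$$

Since $\epsilon\le\epsilon_0$ and $m(y)\ge B^{-\ell K}\ge B^{-2K/3}$, all relative errors are $o(1)$. Thus $q(\mathbf x|y)=(1+o(1))\mu(\mathbf x)$ uniformly, and all new sizes are positive.

The successors are layouts satisfying (P1) and (P2). To check (P3), let $u_0$ be the size that the root had $K$ steps earlier, as a leaf. A node $v$ of depth $j$ was created with size $(1+o(1))B^ju_0\mu(\mathbf x_v)$. Its size has since been multiplied by $(1+o(1))B^{K-j}/N(v)$. Hence

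$$u(v)N(v)/\mu(\mathbf x_v)=(1+o(1))B^Ku_0=(1+o(1))\rho, \tag{11}$$

where the last equality follows by summing over leaves. After $i<K$ steps from the initial path, (11) holds with $u_0=B^{i-K}$. So every reachable layout is admissible, for all coin outcomes.

Define the cost of the step and two auxiliary quantities by

$$\chi=\sum_y\rho\mu(\mathbf x_y)\sum_{\mathbf x\in\mathcal X_y}\mu(\mathbf x)\Big(\frac{q(\mathbf x|y)}{\mu(\mathbf x)}-1\Big)^2,$$

$$S(T)=\sum_y\rho\mu(\mathbf x_y)\Big(\frac{\rho_y}{\rho}-1\Big)^2,\qquad Q(T)=\sum_vQ(v).$$

Let $\chi_0$ be the cost before Stage 6. Up to constant factors, a divided leaf contributes at most the square of (9) divided by $m(y)$. Rounding a word contributes $O(B^{-2K-1}/(Bu(y)\mu(\mathbf x)))$. There are $B^{o(1)}$ leaves and $B^{1+o(1)}$ words. By (10) and Lemma 7,

$$\chi_0\le\delta^2B^{10}Q(T)+B^{-4}\Delta^2+O(\eta)S(T). \tag{12}$$

**(Averaging).** Suppose that, given the layouts, letters, and coins so far, the current leaf is $y$ with probability $\rho\mu(\mathbf x_y)$. The same then holds after the next step. So the layouts form a finite Markov chain, and each letter has probability $(1+o(1))/B$. Start this chain in a stationary distribution on the reachable layouts, and put $\bar\chi=\mathbb E\chi$.

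A node $v$ has $n(v)$ copies, each with $Q$-value $BQ(v)/n(v)$. Each copy is in the next layout with probability $O(1/B)$. Thus the expected sum of $Q$ at height $t+1$ is at most a constant times that at height $t$. At height 0 the sum is the number of leaves. Therefore

$$\mathbb E\,Q(T)\le B^{o(1)}. \tag{13}$$

For the current leaf, $\rho_y$ has conditional mean $\rho$. It also equals $B^Ku_0$ times the product of the last $K$ ratios $q/\mu$, and $u_0$ is determined by the past layouts and letters. Its conditional variance is at most its mean square distance from $B^Ku_0$. By (11),

$$\mathbb E\,S(T)=O(\bar\chi). \tag{14}$$

Let $\mathcal N$ be the expectation of $\Delta^2$ times the indicator that the word read extends an active coin word. Then $\bar\chi\le2\mathbb E\chi_0+O(\mathcal N)$.

When $\Delta>0$, the word read extends a coin word with probability at least $B^{-2}$. For an inactive coin word $\mathbf z$, failure of (8) gives

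$$\Delta^2=O\big((\rho_{y^*}/\rho-1)^2+(q(\mathbf z|y^*)/\mu(\mathbf z)-1)^2\big).$$

By (14) and Jensen's inequality, $\mathbb E\Delta^2=O(B^2(\mathcal N+\bar\chi))$. Substitute this, (13), and (14) into (12), and absorb the terms $o(\bar\chi)$. We obtain

$$\bar\chi=O(\mathcal N+\delta^2B^{11}). \tag{15}$$

**(Frequency of active coin words).** To bound $\mathcal N$, we apply a discrete form of Tanaka's formula [17, Ch. VI] to two runs of the encoder. Both start at the same stationary pair $(T,y)$ and read the same source $X_1X_2\cdots$. Their coins are independent. The coins of a step are tossed only after its word has been read.

After $t$ source symbols, and after any pending steps with empty words, a run is at a leaf $y$ and has read a proper prefix $\mathbf x'$ of its next word. Define

$$Z_t=\log\big(u(y)q(\mathbf x'|y)\big)\bmod1 .$$

This does not depend on the untossed coins. We have $Z_{t+1}=Z_t+\log\mu(X_{t+1})+e_t$, where

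$$2^{e_t}=\frac{q(\mathbf x'X_{t+1}|y)}{q(\mathbf x'|y)\,\mu(X_{t+1})}=1+o(1).$$

Let $\mathbb E_t$ denote expectation given the past of both runs. Then $\mathbb E_t2^{e_t}=1$, so $\mathbb E_te_t=O(\mathbb E_te_t^2)$.

Within a step, $q(\mathbf x'|y)/\mu(\mathbf x')$ is a martingale starting at 1. So the expected sum of $e_t^2$ over a step is $O(\bar\chi)$. A step with an empty word multiplies the leaf's size by $B$, so at most $K$ such steps occur consecutively. It follows that $\sum_{t<n}\mathbb Ee_t^2=O(n\bar\chi)$.

Use primes for the second run. Let $G$ be the 1-periodic function equal to $|x|-x^2$ on $[-1,1]$. Let $d_t\in[-1/2,1/2]$ represent $Z_t-Z_t'$, and put $\xi_t=e_t-e_t'$. The terms $\log\mu(X_{t+1})$ cancel, and hence

$$\mathbb E_tG(d_{t+1})-G(d_t)=\big(\mathbb E_t|d_t+\xi_t|-|d_t|\big)+O\big(\mathbb E_t(e_t^2+e_t'^2)\big). \tag{16}$$

The first term on the right is always at least $-|\mathbb E_t\xi_t|$.

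Fix one of the $O(b)$ possible positive values of $\Delta$. Let $\mathcal E_t$ be the event that, in the first run, $\mathbf x'$ is an active coin word with this value. On $\mathcal E_t$, if $X_{t+1}=\mathrm a$, the two coin outcomes give values of $e_t$ differing by at least $4\Delta/\mu(\mathrm a)$. This coin is independent of the second run, so $\mathbb E_t|d_t+\xi_t|\ge2\Delta$. Summing (16) gives

$$\Delta\sum_{t<n}\Pr(\mathcal E_t,\ |d_t|\le\Delta)\le\tfrac14+O(n\bar\chi). \tag{17}$$

Let $W$ be the least power of two $\omega\ge1$ that gives this value of $\Delta$. Then $\Delta^3\le B^{21}\delta^3W$. The probability $\mu(\mathbf x_{y^*}\mathbf z)$ takes only $\mathrm{poly}$ values. By (8) and Lemma 6, on $\mathcal E_t$ the point $Z_t$ lies in a fixed union of $M\le\mathrm{poly}/(W\delta)$ disjoint arcs of length at most $\Delta$.

Given the initial pair and the source, the two runs are independent and identically distributed. Jensen's inequality and the Cauchy–Schwarz inequality therefore give

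$$\Pr(\mathcal E_t,\ |d_t|\le\Delta)\ \ge\sum_{\text{arcs }A}\Pr(\mathcal E_t,\ Z_t\in A)^2\ \ge\ \Pr(\mathcal E_t)^2/M .$$

Let $p_\Delta$ be the stationary probability that a step passes through such a coin word. Each step reads $O(b)$ symbols, so $\sum_{t<n}\Pr(\mathcal E_t)\ge p_\Delta\lfloor n/\mathrm{poly}\rfloor$. Apply the Cauchy–Schwarz inequality over $t$ in (17) and let $n\to\infty$. This gives $\Delta p_\Delta^2\le\mathrm{poly}\cdot M\bar\chi$, and so

$$(p_\Delta\Delta^2)^2\le\mathrm{poly}\cdot\Delta^3M\bar\chi\le\mathrm{poly}\cdot\delta^2B^{21}\bar\chi .$$

Summing over $\Delta$ yields $\mathcal N\le\mathrm{poly}\cdot(\delta^2B^{21}\bar\chi)^{1/2}$. Together with (15), this proves

$$\bar\chi\le\delta^2B^{22}. \tag{18}$$

**(The code-tuple).** Regard the coin outcomes as the actions of a finite Markov decision process on the reachable layouts, with cost $\chi$. Such a process has a deterministic stationary policy that minimizes the average cost from every initial state [16, Ch. 9]. Under this policy, the chain of pairs $(T,y)$ has a recurrent class on which the stationary mean of $(q/\mu-1)^2$ is at most $\bar\chi$.

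The tables of $F$ are the triples $(T,y,\mathbf x')$, where $(T,y)$ is in this class, $y$ is divided, and $\mathbf x'$ is a proper prefix of a word in $\mathcal X_y$. A symbol that does not complete the word produces $\lambda$. A symbol that completes it produces its letter, followed by the letters of all immediately following steps with empty words. All tables reach one another, so $F$ is regular. It is clearly extendable.

From any table, the next $K+1$ letters determine the next $K+1$ layouts and their roots. The last root is a copy of the leaf created in the first step. These letters therefore determine the word being read. Since $(K+1)b\le k$, the code-tuple is $k$-bit delay decodable.

Over $m$ steps, the output has $mb$ bits, and the sum of $-\log q$ telescopes to $mb+O(k)$. By Wald's identity, the expected sum of $-\log\mu$ is $H$ times the expected number of symbols read. That number is at least $\lfloor m/(K+1)\rfloor$. Finally,

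$$\sum\mu\log\frac\mu q\le(\log e)\sum\frac{(\mu-q)^2}{q}\le2\sum\mu\Big(\frac q\mu-1\Big)^2 .$$

Letting $m\to\infty$ and using (18), we get $L(F)-H\le2(K+1)\delta^2B^{22}$. ∎

## 4. Conclusion

For every rational non-dyadic source, the redundancy of optimal $k$-bit delay decodable codes is $2^{-(2-\ell+o(1))k}$, where $\Gamma(\ell)+\ell/2=2$. The $o(1)$ term depends on the source, and the construction makes no attempt to keep the number of tables small. Sources with irrational probabilities are not treated here.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

(i) It suffices to take $\mathbf x=\lambda$. For $\mathbf c\in\mathcal P_{\tau_i(s)}$, the string $f_i(s)\mathbf c$ is a prefix of an output from $i$. This gives the inclusion.

Suppose that $[f_i(s)\mathbf c]\subseteq A_i(s)$ meets $[f_i(s')\mathbf c']\subseteq A_i(s')$, where $s\ne s'$ and $|f_i(s)|\le|f_i(s')|$. Then $f_i(s)\mathbf c\preceq f_i(s')\mathbf c'$. This violates Definition 2 (i) if the lengths differ, and Definition 2 (ii) if they are equal.

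(ii) By (i), $q_i$ sums to at most 1 on every cut, so $D_i(n)\ge0$. The chain rule follows from $q_i(\mathbf{zx})=q_i(\mathbf z)q_{\tau_i^*(\mathbf z)}(\mathbf x)$. Under $\pi$, the terms $\log N_i$ and $\log N_{\tau_i^*(\mathbf x)}$ have the same mean, which gives the average.

(iii) By the chain rule, $\sum_{\mathcal X}\mu\log(\mu/q_i)\le D_i(n)$. Now use $\ln(\mu/q_i)\ge2(1-\sqrt{q_i/\mu})$. ∎

### A.2 Proof of Lemma 2

We have $\mathcal H\le w$, with equality only on multiples of $\mu$. Hence $\mathcal K(0)=\{\mathbf t_0\}$ and $\Gamma(0)=1$. The function $\Gamma$ is nondecreasing and concave, and it is continuous at 0 by compactness.

Increasing coordinate $s$ of $\mathbf t_0$ by $x/(-\log\mu(s))$ gives a point of $\mathcal K(x)$. So $\Gamma(x)\ge1+\kappa x$. Each maximum in the definition of $\kappa$ is nonnegative, and $w\le1+x$ on $\mathcal K(x)$. So $\Gamma(x)\le\kappa(1+x)$. The claims follow. ∎

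### A.3 Proof of Lemma 3

We use divided differences, as in the study of integer points near curves [15]. We also use Baker's theorem [13, Theorem 3.1] in the following form. Since $\mu(s_0)$ is rational and $\log\mu(s_0)$ is irrational, there is $C\ge1$ such that $\|q\log\mu(s_0)\|\ge q^{-C}$ for all integers $q\ge2$.

Let $P=\lceil2^{\epsilon k/(C+3)}\rceil$. By Dirichlet's theorem, there is an integer $1\le q\le P$ with

$$\mu(s_0)^q\in2^{\mathbb Z}e^{\varphi},\qquad P^{-C}/2\le|\varphi|\le1/P .$$

We try $h=qj$ with $0\le j\le k^{A+2}$. The numbers to be tested are values of $O(k^{A+1})$ functions $f(j)=y_0e^{\pm\varphi j}$, where $y_0\in\Xi\,2^{\mathbb Z}\cap[1/4,2^{Ak+1}]$.

For one such function, let $r\ge1$ be least with $y_0|\varphi|^r\le P^{-1/2}$. Then $r=O(1)$ and $y_0|\varphi|^r\ge P^{-C-1/2}/2$.

Take any $r+1$ distinct values of $j$. Multiply the divided difference of $f$ at these points by the product $V=k^{O(1)}$ of their pairwise distances. The result is an integer combination of the $f(j)$ with coefficients of size $k^{O(1)}$. It equals $Vf^{(r)}(x)/r!$ for some intermediate $x$, so its absolute value lies in $[P^{-C-1},1/2]$. Hence one of these points has $\|f(j)\|\ge2^{-\epsilon k}$.

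Each function thus excludes at most $r$ values of $j$, and some value remains. ∎

### A.4 Proof of Lemma 4

For $p\in\Pi$, let $\mathbf t_p$ maximize $g_p$ on $\mathcal K(\ell)$. Recall that $\mathbf t_0\in\mathcal K(\ell)$. Round the coordinates of $\mathbf t_p\log n$ upward. The resulting type has at least $n/\mathrm{poly}$ words.

Prefix these words by elements of $\{\mathrm{ab},\mathrm{ba}\}^e$, using disjoint sets of prefixes for different $p$. With $e=O(\log b)$, we obtain a prefix-free set containing at least $n(b^2+1)$ words for each $p$. The words for $p$ have a common probability $\nu_p(n)$, and

$$-\log\nu_p(n)=w(\mathbf t_p)\log n+O(\log b),\qquad \log|\nu_p(n)|_{p'}=g_{p'}(\mathbf t_p)\log n+O(\log b).$$

This gives (iii). The reciprocal of the generator in (iv) is $\prod_{p'}\max_p|\nu_p(n)|_{p'}$, whose logarithm is $\Gamma(\ell)\log n+O(\log b)$. Thus $\log I(n)=(1-\ell/2)\log n+O(\log b)$, which gives (iv).

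Give each part the words required by (ii), and complete their union minimally to a cut. Repeatedly replace any added word of probability greater than $\eta/n$ by its one-symbol extensions. There are then at most $n\cdot\mathrm{poly}/\eta$ added words, each of probability at least $B^{-2}$. Deal them cyclically to the parts in decreasing order of probability. The probabilities of the parts differ by at most $\eta/n$, which gives (i). ∎

### A.5 Proof of Lemma 5

We have $M_s=\prod_p\max\{|\mu(\mathbf x)|_p:\mu(\mathbf x)\ge2^{-s}\}$. These words have length $O(s)$, which bounds the number of prime factors. Using a run of the best symbol for each $p$ gives $M_s=\Omega(2^{\kappa s})$.

Put $s'=\max\{s-1,0\}$. Deleting a bounded number of symbols from a word of probability at least $2^{-s}$ gives a word of probability at least $2^{-s'}$. Hence the cyclic group $\Lambda_s/\Lambda_{s'}$ has bounded order. Each of its elements is therefore a sum of a bounded number of the generators of $\Lambda_s$.

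Subtract such sums repeatedly until the remainder lies in $\Lambda_0=\mathbb Z$. This uses $O(s+1)$ terms. The remainder has absolute value $O(s+1)$ and is a sum of terms $\pm\mu(\lambda)$. ∎

### A.6 Proof of Lemma 6

The case $W=1$ is trivial. Otherwise, fix a triple with $V/(U\gamma)\ge W$. For each $h\le U$, at most $3h\gamma$ values of $i$ are possible. Each confines $\log\tilde\rho$ to an interval of length $O(1/(hV))$. Since $hV\le1/\delta$, that interval is covered by $O(1/(hV\delta))$ arcs of length $\delta$.

The triple therefore needs $O(U\gamma/(V\delta))=O(1/(W\delta))$ arcs. There are $\mathrm{poly}$ triples. ∎

### A.7 Proof of Lemma 7

Write $Q=Q(v)$, and define $s$ and $\epsilon$ by

$$2^{\alpha s}=B^{13}Q\omega,\qquad \epsilon^2=\delta^2Q^{-\ell}2^s .$$

Lemma 2 gives $0\le1/\alpha-\ell\le1-3/(2\alpha)$. Therefore

$$9\delta^2\le\epsilon^2=\delta^2B^{13/\alpha}Q^{1/\alpha-\ell}\big(\omega^{2/3}\big)^{3/(2\alpha)}\le\delta^2B^9\max\{Q,\omega^{2/3}\}.$$

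We take $\epsilon(v)=\min\{\epsilon,\epsilon_0\}$.

Let $v'$ be a marked descendant of $v$ of level $j'$, and write $N'=N(v')$. Let $y_0(v')$ be the leaf reached from $v'$ through children marked 0, and put $c(v')=c(y_0(v'))$. By (P2), (P3), and Lemma 4 (iii),

$$2\ge c(v')\ge m(v)\,(N'/N(v))^{\ell}/\mathrm{poly}.$$

Using (6), $N(v)/N'\le B^{j'-j}$, $\ell\le2/3$, and $j'\ge10$, we obtain

$$c(v')\ge B^{-\ell K}(QN')^{\ell},\qquad c(v')B^{j'}\ge2B^3. \tag{19}$$

**The case $\epsilon>\epsilon_0$.** Use only the leaf $y=y_0(v)$, and replace $s$ by the number satisfying $c(y)2^{-s}=B^{-0.9K}$. For a desired value $r$, put $r_y=r$ and let $\beta_y$ be a nearest point of $c(y)\Lambda_s$.

By Lemma 5, $|r_y-\beta_y|=O(B^{-0.9K})$. This is at most $\epsilon_0\sqrt{c(y)}$ because $c(y)\ge B^{-2K/3}$. Thus (7) holds with precision $\epsilon_0$.

For (i), choose $|r|\le B^{1-j}$. The width is then at most $\eta$ by (19). For (ii), the width is at most $\eta\cdot\mathrm{poly}\le\eta^{1/2}$.

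**The case $\epsilon\le\epsilon_0$.** The groups $c(y)\Lambda_s$, over the leaves $y$ that are marked descendants of $v'$, generate a group $g(v')\mathbb Z$. By (P2) and Lemmas 4 (iv) and 5,

$$\frac{c(v')}{g(v')}=M_s\prod_iI(n_i)\ge\frac{2^{\kappa s}N'^{\,1-\ell/2}}{\mathrm{poly}},$$

where the product runs over the history of $v'$. Put $\theta(v')=\epsilon\sqrt{c(v')}$. By (19),

$$\theta(v')^2\ge B^{-2K}2^sN'^{\,\ell}.$$

At the leaves, this gives the second inequality of (7). It also gives $s\le Kb$. Since $Q(v')\le Q$, the last two displays yield

$$\frac{c(v')}{g(v')}\,\theta(v')B^{j'}\ge\frac{2^{\alpha s}}{B\,Q(v')\,\mathrm{poly}}\ge B^{11}\omega. \tag{20}$$

Consider the lattice $\mathcal L(v')=B^{-j'}\mathbb Z\times g(v')\mathbb Z$ with the norm

$$|(r,\beta)|_{v'}=\max\Big\{\frac{|\beta|}{c(v')},\ \frac{|r-\beta|}{\theta(v')}\Big\}.$$

*Short vectors.* We claim that $\mathcal L(v')$ has two independent vectors of norm at most $B^{-3}$. Put

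$$X=B^{-3}c(v')/g(v'),\qquad Y=B^{j'-3}\theta(v'),\qquad \vartheta=g(v')B^{j'}.$$

Then $X\ge2$, since $2^{\kappa s}\ge B^{26/3}$. Also $X\vartheta\ge2$ by (19), and $XY\ge B^5\omega$ by (20). Moreover, $\vartheta=\gamma\tilde\rho$ for some $\gamma\in\mathcal G$, because all prime exponents involved are $O(b)$.

Write lattice points as $(iB^{-j'},hg(v'))$. Those of norm at most $B^{-3}$ correspond to the integer points of the parallelogram $|h|\le X$, $|i-h\vartheta|\le Y$, which has area $4XY$. By Minkowski's second theorem [14, Ch. VIII], its successive minima satisfy $\lambda_1\lambda_2\le1/(XY)$.

If the claim fails, then $\lambda_2>1$. So some nonzero integer pair satisfies

$$|h|<1/Y,\qquad |i-h\vartheta|<1/X .$$

Since $1/X\le\min\{1,\vartheta\}/2$, we may take both $i$ and $h$ positive. Choose powers of two $U\in[1/Y,2/Y)$ and $V\in(X\vartheta/2,X\vartheta]$. Then $UV\le2\sqrt{c(v')}/\epsilon\le1/\delta$, and $(\gamma,U,V)$ resonates at $\rho$. But $V/(U\gamma)\ge XY/4\ge2\omega$, which contradicts Definition 6. This proves the claim.

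It follows that, for every integer $1\le I\le B$,

$$\text{every coset of }I\mathcal L(v')\text{ in }\mathcal L(v')\text{ contains a vector of norm at most }B^{-2}. \tag{21}$$

*From a vector to a move.* We distribute a vector $\mathbf w\in\mathcal L(v)$ down the marked descendants. A node with one child passes its vector on unchanged. For any other non-leaf node $v'$, with first history entry $n_1$, we have

$$\mathcal L(v')\subseteq\sum_p\mathcal L(v'_p),\qquad I(n_1)\mathcal L(v'_p)\subseteq\mathcal L(v'_0).$$

By (21), the vector at $v'$ can therefore be written as $\sum_p\mathbf w_p$, with $\mathbf w_p\in\mathcal L(v'_p)$ and $|\mathbf w_p|_{v'_p}\le B^{-2}$ for $p\ne0$.

The norms at $v'$ and $v'_0$ are equal. Also $|\cdot|_{v'}\le\mathrm{poly}\cdot|\cdot|_{v'_p}$ by Lemma 4 (iii). Consequently, the leaf $y_0(v)$ receives $\mathbf w$ plus a vector of norm at most $B^{-1}$, and every other leaf receives a vector of norm at most $B^{-1}$. The required divisibility holds at every marked descendant.

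For (i), take $r$ in the desired class. By (21), choose $\mathbf w\in(r,0)+B\mathcal L(v)$ of norm at most $B^{-2}$. The resulting move has precision $\epsilon$ and width at most $2/B\le\eta$.

For (ii), inequality (20) with $j'=10$ gives $g(v)\le\theta(v)$. Take $\mathbf w=(r,\beta)$, where $\beta\in g(v)\mathbb Z$ is nearest to $r$. The resulting move has precision $\epsilon$ and width at most $\eta\cdot\mathrm{poly}\le\eta^{1/2}$. ∎

## Appendix B. List of Notations

| Notation | Meaning | Defined in |
|---|---|---|
| $R_k(\mu)$ | optimal redundancy with delay $k$ | Section 2.2 |
| $\mathcal H,\ w,\ g_p$ | entropy, information, and $p$-adic weight of a type | Section 2.3 |
| $\mathcal K,\ \Gamma,\ \kappa,\ \alpha$ | feasible types and quantities derived from $\mu$ | Definition 3 |
| $\ell$ | root of $\Gamma(\ell)+\ell/2=2$ | Lemma 2 |
| $u(v),\ \rho,\ \rho_y$ | sizes and scale parameters of a layout | Definition 4 |
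| $n(v),\ m(v)$ | number and average size of the copies of $v$ | after Definition 5 |
| $N(v),\ Q(v)$ | product of the history of $v$, and $B^t/N(v)$ | after Definition 5 |
| $\omega(\rho)$ | strength of resonance | Definition 6 |
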